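# A Short Proof of the Monotonicity of Conditional Expectations on Signed Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

VanderWeele and Robins (2009) showed that an outcome is stochastically non-decreasing in an exposure, conditional on covariates and mediators, if the covariates are not descendants of the exposure, certain backdoor paths are blocked, and every directed path from exposure to outcome that avoids the mediators is positive. A short proof of this result is given. Each variable is generated by its conditional quantile function, so that the outcome becomes a non-decreasing function of the exposure. One application of d-separation then shows that, given the covariates, the errors entering this function are independent of the exposure and the mediators. The regularity conditions of the original proof are not needed, and the mediators need not be ordered.

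**Keywords:** Bayesian networks, conditional expectation, d-separation, quantile function, weak monotonic effect

## 1. Introduction

Signs on the edges of a directed acyclic graph have long been used to reason about the direction of dependence. Wellman (1990) defined qualitative influences through stochastic dominance and studied how they combine along paths. Druzdzel and Henrion (1993) gave an algorithm for propagating them. VanderWeele and Robins (2009, Proposition 4) proved that, under backdoor conditions, positive paths yield monotonic conditional distributions even when some of the conditioning variables lie between exposure and outcome. This is the central result of their paper, and their test for unmeasured confounding rests on it. Related theory appears in VanderWeele and Robins (2010) and VanderWeele and Tan (2012).

The original proof is the only one we know of for the full result, and it has four stages. Integration by parts gives a comparison of conditional expectations. A series of d-separation arguments identifies the conditional distribution of each intermediate node. The variables are then recoded to remove negative edges, and an induction is carried through nested conditional expectations. Lastly, further d-separation arguments replace a set of ancestors by the given covariates. In this paper we use instead one substitution and one d-separation argument. The only graphical result taken as known is that d-separation implies conditional independence, which the original proof also uses.

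The devices we combine are not new. Generating variables from successive conditional quantiles inverts the transformation of Rosenblatt (1952) and is a standard way of proving stochastic orderings (O'Brien, 1975; Arjas and Lehtonen, 1978). Letting the exposure take different values along different paths comes from work on path-specific effects (Pearl, 2001; Avin et al., 2005). Our d-separation step is a form of the backdoor argument of Pearl (1995). Its closest relative is Theorem 4 of Shpitser et al. (2010), which derives conditional ignorability for a set of treatments from a twin network. We prove the form we need directly.

The rest of the paper is arranged as follows. Section 2 fixes notation and Section 3 introduces an example. Section 4 expresses weak monotonic effects through quantile functions. Section 5 states the result and the two lemmas that yield it, and returns to the example. Section 6 concludes. The proofs are in Appendix A.

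## 2. Notation and Directed Acyclic Graphs

We consider a finite directed acyclic graph whose nodes are real-valued random variables. Each node $V$ is a measurable function of its parents $pa_V$ and an error term, and the errors are mutually independent. These structural equations specify a distribution function $F_V(v\mid pa_V)$ for every combination of parent values. For ease of reading we take the range of each variable to be an interval or a closed set, such as a finite set or the integers. Appendix A.4 covers arbitrary Borel ranges.

A path is a sequence of distinct nodes in which consecutive nodes are joined by an edge. It is directed if all its edges point forward, and it is a backdoor path if its first edge points into its first node. An interior node of a path is a collider if both of its edges on the path point into it, and is a non-collider otherwise. A path is *open* given a set $X$ if no non-collider is in $X$ and every collider is in $X$ or has a descendant in $X$. Otherwise $X$ *blocks* the path. We use the following fact, which does not require a density (Verma and Pearl, 1988; Lauritzen et al., 1990): for disjoint sets of nodes $B$, $C$ and $X$, if $X$ blocks every path from $B$ to $C$, then $B$ and $C$ are conditionally independent given $X$.

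We write $S(y\mid a,x,r)=P(Y>y\mid A=a,X=x,R=r)$. When conditioning events have probability zero, monotonicity is asserted for a suitable version of the conditional distribution. Statements about expectations apply wherever the expectations exist.

## 3. Motivating Example

The following hypothetical example, adapted from Example 1 of VanderWeele and Robins (2009), shows what a proof has to accommodate.

**Example 1.** Let $A$ denote smoking, $Y$ cardiovascular disease, $M$ physical fitness, $R$ cholesterol level, $X$ stress and $L$ an unmeasured index of deprivation. Suppose the edges are

$$A\xrightarrow{+}Y,\qquad A\xrightarrow{-}M\xrightarrow{-}Y,\qquad A\to R\to Y,\qquad A\leftarrow X\to R,\qquad X\leftarrow L\to Y.$$

The signs record that smoking raises risk directly, that smoking lowers fitness, and that fitness lowers risk. We would like to conclude that $E[Y\mid a,x,r]$ is non-decreasing in $a$. The argument must allow for negative edges, for conditioning on the mediator $R$, and for a cause $L$ of the outcome that is associated with $A$ and is not conditioned on.

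## 4. On the Representation of a Weak Monotonic Effect

We use the definitions of VanderWeele and Robins (2009).

**Definition 1.** *A parent $W$ of $V$ has a weak positive (negative) monotonic effect on $V$ if $1-F_V(v\mid pa_V)$ is non-decreasing (non-increasing) in the value of $W$, for every $v$ and all values of the remaining parents. The edge $W\to V$ may then be given a positive (negative) sign. A directed path is positive if all its edges have signs and an even number of these are negative.*

A structural equation that is monotonic in a parent gives a weak monotonic effect, so edges signed in that stronger sense are included.

For $0<u<1$ define the conditional quantile function

$$f_V(pa_V,u)=\min\{v: F_V(v\mid pa_V)\ge u\}.$$

It takes values in the range of $V$, and $f_V(pa_V,u)\le v$ if and only if $u\le F_V(v\mid pa_V)$. Thus $f_V$ is measurable and turns a uniform variable into one with distribution $F_V(\cdot\mid pa_V)$. If the $U_V$ are independent and uniform on $(0,1)$, the equations

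$$V=f_V(pa_V,U_V)\tag{1}$$

therefore reproduce the joint distribution of the nodes. The result to be proved concerns only this distribution, so we assume from now on that the variables are generated by (1).

Lowering a distribution function can only raise its quantiles. Hence *$f_V$ is non-decreasing in each parent whose edge into $V$ is positive, and non-increasing in each parent whose edge is negative, whatever the values of its other arguments.*

## 5. Monotonic Effects and Conditional Expectations

Fix nodes $A$ and $Y$, a set $X$ of non-descendants of $A$, and a set $R$ of descendants of $A$, with $A$ in neither set. Let $Z=\{A\}\cup R\cup X$. We assume $Y\notin Z$, since otherwise the propositions below are trivial. Let $D$ consist of $Y$ and all nodes having a directed path to $Y$ that contains no node of $Z$. In particular $D$ and $Z$ are disjoint. Write $U_D=(U_V:V\in D)$.

Lemma 1 uses only the signs, and Lemma 2 uses only the backdoor paths.

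**Lemma 1.** *If every directed path from $A$ to $Y$ that avoids $R$ is positive, then $Y=g(A,X,R,U_D)$ for a measurable function $g$ that is non-decreasing in its first argument.*

**Lemma 2.** *Suppose that*

> $(\ast)$ *for each $T\in\{A\}\cup R$, every backdoor path from $T$ to $Y$ is blocked by some set $Z'$ with $X\subseteq Z'\subseteq Z\setminus\{T\}$.*

*Then $U_D$ is conditionally independent of $(A,R)$ given $X$.*

Together the lemmas give Proposition 4 of VanderWeele and Robins (2009), which we now state.

**Proposition 1.** *Let $A$ be a non-descendant of $Y$. Let $X$ be a set of non-descendants of $A$, and let $R=(R_1,\dots,R_m)$ be an ordered list, possibly empty, of nodes lying on directed paths from $A$ to $Y$. Assume that*

1. *$X$ blocks every backdoor path from $A$ to $Y$;*
2. *for each $i$, the set $\{R_1,\dots,R_{i-1},A\}\cup X$ blocks every backdoor path from $R_i$ to $Y$;*
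3. *every directed path from $A$ to $Y$ that avoids $R$ is positive.*

*Then $S(y\mid a,x,r)$ and $E[Y\mid a,x,r]$ are non-decreasing in $a$.*

Conditions 1 and 2 are $(\ast)$ with particular choices of $Z'$. The proof makes no use of these choices, and so it also gives the following.

**Proposition 2.** *The conclusion of Proposition 1 holds for any set $X$ of non-descendants of $A$ and any set $R$ of descendants of $A$ that satisfy $(\ast)$ and condition 3.*

With $Z'=Z\setminus\{T\}$, condition $(\ast)$ is the blocking condition in the generalized backdoor criterion of Maathuis and Colombo (2015, Definition 3.7).

**Example 1 (Revisited).** Here $D=\{Y,M,L\}$, and substitution gives

$$Y=f_Y\big(A,\ f_M(A,U_M),\ R,\ f_L(U_L),\ U_Y\big).$$

The first occurrence of $A$ acts through one non-decreasing function and the second through two non-increasing functions. Raising either one cannot lower $Y$. The errors $(U_Y,U_M,U_L)$ may be associated with $X$, but given $X$ they are independent of $(A,R)$. Averaging over them shows that $E[Y\mid a,x,r]$ is non-decreasing in $a$. The general proof follows the same steps.

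**Example 2.** Suppose the edges are $A\xrightarrow{+}M\xrightarrow{+}Y$, $A\to R_1\to Y$, $A\to R_2\to Y$ and $R_1\leftarrow L\to R_2$. Take $X=\varnothing$ and $R=\{R_1,R_2\}$. Condition 2 fails because $A$ does not block $R_1\leftarrow L\to R_2\to Y$, and by symmetry it also fails in the other order. However, $A$ has no backdoor paths, and those from either member of $R$ are blocked by $A$ together with the other member. Proposition 2 thus applies where Proposition 1 does not.

## 6. Concluding Remarks

We have separated the roles of the two kinds of hypothesis in the result of VanderWeele and Robins (2009). The signs make the outcome a monotonic function of the exposure. The backdoor conditions ensure that, given the covariates, this function is averaged over the same error distribution at every level of the exposure and mediators. Those authors asked whether their restrictions on $R$ could be weakened, and Proposition 2 gives one such weakening. We do not claim that its conditions are necessary.

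## Appendix A. Proofs

### A.1 Proof of Lemma 1

Start from the expression $f_Y(pa_Y,U_Y)$. Whenever a node $V\notin Z$ appears as an argument, replace it by $f_V(pa_V,U_V)$. The process stops because the graph is finite and acyclic, and only nodes of $D$ are replaced. The result is an expression $Y=g(A,X,R,U_D)$.

Now allow the occurrences of $A$ in this expression to take separate values, and vary one of them with everything else held fixed. The functions enclosing that occurrence, read from the inside out, trace a directed path $A\to V_1\to\dots\to V_k=Y$. This path avoids $R$ and so is positive. As a function of the chosen occurrence, the expression is the composition of $f_{V_1},\dots,f_{V_k}$, each with all but one argument fixed. By Section 4 these maps are monotonic in the directions given by the signs of the edges. An even number of the signs are negative, so the composition is non-decreasing.

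For $a<a'$, raising the occurrences from $a$ to $a'$ one at a time gives $g(a,x,r,u)\le g(a',x,r,u)$. ∎

### A.2 Proof of Lemma 2

Add each $U_V$ to the graph as a node with the single edge $U_V\to V$. By (1) the enlarged graph is again of the kind described in Section 2, so it suffices to show that $X$ blocks every path from $\{A\}\cup R$ to $U_D$. Suppose not, and let $\pi$ be a shortest such path that is open given $X$. It starts at some $T\in\{A\}\cup R$ and ends with $V\leftarrow U_V$ for some $V\in D$. Being shortest, it contains no other node of $\{A\}\cup R$. Its interior contains no error node, since these have only one neighbor.

The first edge of $\pi$ points into $T$. Otherwise, since the last edge points backward, $\pi$ would follow forward edges from $T$ to a collider. That collider and all its descendants would be descendants of $A$, and hence outside $X$, so $\pi$ would be blocked.

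Follow $\pi$ from $T$ to its first node $W$ in $D$, and continue along a directed path from $W$ to $Y$ that avoids $Z$ (of length zero if $W=Y$). The second part lies in $D$, so no node is repeated, and we obtain a backdoor path from $T$ to $Y$ in the original graph. Its colliders precede $W$ and are colliders of $\pi$, so each is in $X$ or has a descendant in $X$. Its non-colliders are non-colliders of $\pi$ or members of $D$, so none is in $Z$. The path is therefore open given every $Z'$ with $X\subseteq Z'\subseteq Z\setminus\{T\}$, contrary to $(\ast)$. ∎

### A.3 Proof of Propositions 1 and 2

In both cases Lemmas 1 and 2 apply. Let $\mu_x$ be the conditional distribution of $U_D$ given $X=x$. By Lemma 2 it is also the conditional distribution of $U_D$ given $(A,X,R)=(a,x,r)$. Thus, with $g$ as in Lemma 1,

$$S(y\mid a,x,r)=\int 1\{g(a,x,r,u)>y\}\,d\mu_x(u),\qquad E[Y\mid a,x,r]=\int g(a,x,r,u)\,d\mu_x(u).$$

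Both integrands are non-decreasing in $a$, and $\mu_x$ does not depend on $a$. ∎

### A.4 Variables with Other Ranges

If the range of $V$ is an arbitrary Borel set, then for each value of $pa_V$ the quantile may fall outside the range for a null set of $u$. At these exceptional arguments, redefine $f_V$ to be a fixed point of the range. This affects neither the joint distribution nor Lemma 2.

For fixed $a<a'$, $x$ and $r$, the argument in A.1 uses monotonicity at finitely many evaluations of functions $f_V$, always with $V$ a descendant of $A$. Since $X$ does not involve the errors of descendants of $A$, we may choose $\mu_x$ so that each such $U_V$ is uniform and independent of all the other errors. The parent values supplied to $f_V$ depend only on those other errors, so almost surely none of the evaluations is exceptional. Hence $g(a,x,r,u)\le g(a',x,r,u)$ for $\mu_x$-almost every $u$, which is all that A.3 requires.
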